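\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{Algorithm}
\begin{document}

\title{On the convergence rate of fictitious play for minimax regret treatment choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fictitious play computes minimax regret treatment rules quickly in practice, although it can be extremely slow in general zero-sum games. We show that sampling noise speeds it up, and we determine its speed as a function of the updating weights. Let $\omega_n$ be the largest weight that the $n$-th rule puts on a single iteration. With normal data the error is $O(\omega_n\ln(2/\omega_n))$ for every compact parameter space and every compact convex set of feasible allocations. For every sequence of weights this is sharp up to the logarithm. Robinson's (1951) weights thus give the rate $\ln n/n$, and no weights improve on $1/n$ in the worst case.

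With binary outcomes and about $N$ observations per treatment, the error is of order $\omega_n$ until it reaches the level $\ln N/N$. An example shows that some such limit is unavoidable.
\end{abstract}

\section{Introduction}

Suppose a policymaker sees the results of an experiment and must then assign one of $T$ treatments to a population. Following Manski (2004), she wants a rule whose maximal regret over all data generating processes is as small as possible. Formulas for such rules exist only in special designs, see e.g.\ Stoye (2009), so she will usually have to compute one.

Guggenberger and Huang (2025, GH from now on) propose to do so by fictitious play. Nature and the policymaker take turns, each responding optimally to a weighted average of the other's past play. The policymaker's step is an application of Bayes' rule, and nature's prior gains at most one support point per iteration. In the examples of GH, $2000$ iterations give errors of about $10^{-4}$ or less, in games with up to $10^{13636}$ pure strategies. GH establish convergence but no rate, and they ask how the speed depends on the updating weights and which weights are best. The general theory does not explain their findings. Shapiro's (1958) bound for a game with $f$ and $g$ pure strategies is $n^{-1/(f+g-2)}$ after $n$ iterations, and arbitrarily slow polynomial rates do occur.\smallskip

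This paper shows that treatment choice games are far better behaved than general games. The rule produced in iteration $n$ is a weighted average of $n$ rules. Write $\omega_n$ for the largest of these weights, so that $\omega_n=1/n$ for ordinary fictitious play.

Our first result concerns normally distributed estimates. The error is at most a constant times $\omega_n\ln(2/\omega_n)$. This holds for any number of treatments, any a priori restriction on the means, any grid for nature, any restriction on the allocations, and any way of breaking ties. The constant is explicit and does not grow as the grid is refined. Nothing is assumed about the least favorable prior.

Our second result is a converse. For every sequence of weights and every $n$ there is a problem with two treatments and four states in which the error can be $\omega_n/11$ or more. The worst-case speed is therefore $\omega_n$ up to a logarithm. In particular, weights of order $1/n$ are optimal up to that factor, and the weights $(5+n)^{-.7}$ favored by GH have worst-case rate $n^{-.7}$.

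Our third result concerns the finite-sample model of GH, with binary outcomes and of the order of $N$ observations on each sampled treatment. In both of their applications, two treatments with unequal samples and two innovations against a status quo, the error is
\[
O\big(\omega_n(\ln N)^{5/2}+\ln N/N\big).
\]
The second term comes from the discreteness of the sample. It is small relative to the usual size $N^{-1/2}$ of minimax regret, and we show that it cannot simply be dropped.\smallskip

The mechanism is as follows. Fictitious play is slow only if small changes in nature's prior repeatedly make the policymaker's previous response costly. In treatment choice, the posterior advantage of one treatment over another crosses zero at a definite speed as the data move in favor of the first. This is true under every prior. A small change in the prior can then move the decision boundary only slightly, except in regions where the prior has little mass. Each time nature exploits such a region it adds mass there, so it cannot do so often.\smallskip

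The closest guarantee for statistical decision problems is due to Aradillas Fern\'{a}ndez, Blanchet, Montiel Olea, Qiu, Stoye, and Tan (2025). For risks in $[0,1]$ and $g$ grid points, their mirror descent algorithm reaches accuracy $\epsilon$ in $\lceil2\ln g/\epsilon^2\rceil$ iterations. The order $\epsilon^{-2}$ is optimal for first-order methods applied to general Lipschitz convex functions in high dimension. They also compare their method numerically with fictitious play and mention sparsity of the least favorable prior as a possible reason for its good performance. We obtain the order $\epsilon^{-1}\ln(1/\epsilon)$ for fictitious play with normal data, without sparsity. The order $\epsilon^{-1}$ is attainable in matrix games by other methods, see Nemirovski (2004), but these use regularized responses and keep a weight on every action.

Slow examples for fictitious play with simultaneous moves are given by Daskalakis and Pan (2014), Wang (2025), and Abernethy, Lazarsfeld, and Wibisono (2026). The last paper obtains the rate $n^{-1/k}$ for every $k\ge2$ and asks which structural properties ensure the rate $n^{-1/2}$. That rate is known for diagonal games with a fixed order for breaking ties, see Abernethy, Lai, and Wibisono (2021). Faster rates for best response methods have been obtained by assuming curvature of payoffs or strategy sets, see Gidel, Jebara, and Lacoste-Julien (2017), Huang, Lattimore, Gy\"{o}rgy, and Szepesv\'{a}ri (2017), and Abernethy, Lai, Levy, and Wang (2018).

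Several of our tools are borrowed. That a player who responds to the past does well if her response is stable goes back to Hannan (1957), see also Gilliland (1969) and Kalai and Vempala (2005). In that literature stability is either assumed or created by adding noise to cumulative payoffs. Abernethy, Lee, Sinha, and Tewari (2014) analyze such noise by Gaussian integration by parts, which we also use. The determinant argument in the proof of Theorem \ref{normal} is as in Hazan, Agarwal, and Kale (2007). What is new here is that the sampling noise in the decision problem itself makes the exact Bayes response stable, along every sequence of priors.\smallskip

Section \ref{model} describes the model and the algorithm. Section \ref{sec normal} treats normal data and the choice of weights, and Section \ref{sec binary} treats binary outcomes. Section \ref{conclusion} concludes. All proofs are in the Appendix.

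\section{The model and the algorithm\label{model}}

Nature picks a mean vector $\mu$ from a compact set $M$, which may be a grid or a continuum and may reflect a priori information. The policymaker observes a sample whose distribution depends on $\mu$ and picks an allocation $a$ from a compact convex set $A$. Her payoff is $a'\mu$. In the leading case $A$ is the set of probability distributions over $T$ treatments. A treatment rule $\delta$ is a measurable map from samples to $A$, and its regret is
\[
R(\delta,\mu)=\max_{a\in A}a'\mu-(E_\mu\delta)'\mu .
\]
Define
\[
V=\inf_\delta\max_{\mu\in M}R(\delta,\mu)\quad\text{and}\quad\overline R=\max_{\mu\in M}\max_{a,\tilde a\in A}(a-\tilde a)'\mu .
\]
For a finite measure $\pi$ let $R(\delta,\pi)=\int R(\delta,\mu)\,d\pi(\mu)$ and
\[
B(\delta,\pi)=R(\delta,\pi)-\min_{\tilde\delta}R(\tilde\delta,\pi).
\]
We call $\delta$ a \emph{Bayes rule} against $\pi$ if $B(\delta,\pi)=0$. Such a rule maximizes the posterior expected payoff. By $I(\mu)$ we denote a unit point mass at $\mu$.

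The following is Algorithm 1 of GH without its stopping rule. The weights satisfy $\alpha_1\in(0,1]$ and $\alpha_n\in(0,1)$ for $n\ge2$, and are otherwise arbitrary.

\begin{algorithm}\label{alg}
Start from any rule $\delta^1$ and from $\nu^0=0$. For $n=1,2,\dots$

i$)$ pick $\mu^n\in\arg\max_{\mu\in M}R(\delta^n,\mu)$,

ii$)$ set $\nu^n=(1-\alpha_n)\nu^{n-1}+\alpha_nI(\mu^n)$,

iii$)$ pick a Bayes rule $\delta^n_{BR}$ against $\nu^n$ and set $R^n=R(\delta^n_{BR},\nu^n)$,

iv$)$ set $\delta^{n+1}=(1-\alpha_{n+1})\delta^n+\alpha_{n+1}\delta^n_{BR}$.
\end{algorithm}

Because $R^n\le V\le R(\delta^n,\mu^n)$, the \emph{gap}
\[
G_n=R(\delta^n,\mu^n)-R^n
\]
bounds the error $\max_{\mu\in M}R(\delta^n,\mu)-V$ of the current rule. That rule can be written as $\delta^n=p_{1n}\delta^1+\sum_{k=2}^np_{kn}\delta_{BR}^{k-1}$, where
\[
p_{1n}=\prod_{j=2}^n(1-\alpha_j),\qquad p_{kn}=\alpha_k\prod_{j=k+1}^n(1-\alpha_j)\quad\text{for }k\ge2 .
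\]

\textbf{Definition (largest weight).} $\omega_n=\max_{k\le n}p_{kn}$.\smallskip

The $p_{kn}$ add up to one, so $\omega_n\ge1/n$, with equality for Robinson's weights $\alpha_n=1/n$. The first lemma is a weighted form of the usual ``be the leader'' argument.

\begin{lemma}\label{reduction}
Fix $n$. Let $q_1=\alpha_1p_{1n}$, $q_k=p_{kn}$ for $2\le k\le n$, and $\pi_k=\sum_{j\le k}q_jI(\mu^j)$. Then $\delta_{BR}^k$ is a Bayes rule against $\pi_k$ and
\[
G_n\le\omega_n\overline R+\sum_{k=2}^nb_k,\qquad\text{where }b_k=B(\delta_{BR}^{k-1},\pi_k).
\]
\end{lemma}

\textbf{Comments.} 1. The term $b_k$ is the loss from using a Bayes rule that is one step out of date. We will bound $\sum_kb_k$ for an \emph{arbitrary} sequence $\mu^1,\dots,\mu^n$, using only $q_k\le\omega_n$ and $\sum_kq_k\le1$. No structure in nature's maximization problem is needed.

2. GH stop when $R(\delta^n,\mu^n)-R^{n-1}$ is small. This quantity is at most $G_n+\omega_n\overline R$, because $R^n\le R^{n-1}+\alpha_n\overline R$. Our results therefore also bound their stopping time.

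\section{Treatment assignment with normal data\label{sec normal}}

In this section the sample is $w\sim N(\mu,\Sigma)$, with $\Sigma$ known and positive definite, and $M,A\subset\mathbb R^d$. This is the limit experiment for treatment choice, see Hirano and Porter (2009). A status quo with known mean is covered by measuring outcomes relative to that mean and including $a=0$ in $A$. With discrete covariates, $\mu$ lists the mean outcomes by treatment and covariate value. The set $A$ is then the convex hull of the permitted assignments, weighted by known population shares, and it can encode capacity constraints or a restricted class of policies.

Let $\|x\|_\Sigma=(x'\Sigma^{-1}x)^{1/2}$. Let $K$ be the smallest number of sets of $\|\cdot\|_\Sigma$-diameter at most one that cover $M$, and let
\[
\sigma=E\max_{a\in A}a'(w-\mu).
\]
If $A$ has $T$ vertices and the estimated payoff of each has standard error at most $s$, then $\sigma\le s\sqrt{2\ln T}$.

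\subsection{Stability of the Bayes response}

The next lemma is the key step. The mean vectors in it may be any points of $\mathbb R^d$.

\begin{lemma}\label{stability}
Let $\pi=\sum_{j=1}^mq_jI(\mu^j)$ with all $q_j>0$, and let $\delta$ be any Bayes rule against $\pi$. Suppose $\mu=\sum_jc_j\mu^j$ for real numbers $c_j$, where $\|\mu-\mu^j\|_\Sigma\le\rho$ whenever $c_j\ne0$. Then for all $s\ge0$
\[
B(\delta,\pi+sI(\mu))\le\frac{s^2}{2}\,e^{\rho^2}\sigma\sum_{j=1}^m\frac{c_j^2}{q_j}.
\]
\end{lemma}

\textbf{Comments.} 1. In a finite game, adding mass $s$ to a prior at which two responses are tied causes a loss of order $s$. Here the loss is of order $s^2$, and the bound involves only the part of $\pi$ near $\mu$.

2. The proof bounds the sensitivity of the Bayes rule to the prior by its sensitivity to the data, as measured by its divergence. By Stein's identity, the expected divergence of any smooth rule with values in $A$ is at most $\sigma$.

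\subsection{Rate of convergence}

\begin{theorem}\label{normal}
For any weights, any initial rule, any choice of best responses, and all $n\ge1$, Algorithm \ref{alg} satisfies
\[
\max_{\mu\in M}R(\delta^n,\mu)-V\le G_n\le35\,K(d+1)(\sigma+\overline R)\,\omega_n\ln(2/\omega_n).
\]
\end{theorem}

\textbf{Comments.} 1. With $\alpha_n=1/n$ the gap is $O(\ln n/n)$. An $\epsilon$-minimax regret rule, together with a prior that certifies it, is found in $O(\epsilon^{-1}\ln(1/\epsilon))$ iterations.

2. Neither $K$ nor $\overline R$ increases when $M$ is replaced by a subset. The bound for $M$ thus holds for all grids in $M$ and under all further a priori restrictions. The number of available policies matters only through $\sigma$ and $\overline R$.

3. The number $K$ counts the statistically distinguishable regions of $M$ and typically grows exponentially in $d$. The bound improves on the guarantee for mirror descent only once $\epsilon$ is small enough to offset this constant. We show next that the factor $K$ is needed.

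\subsection{The choice of weights}

For the converse it is enough to take
\begin{equation}
d=2,\qquad\Sigma=I_2,\qquad A=[0,1]\times\{0\},\qquad M\subset\{-1,1\}\times\mathbb R. \label{class}
\end{equation}
The policymaker decides whether to adopt a treatment with effect $\mu_1$, and $\mu_2$ is a nuisance parameter. Up to rotation and scale this is the choice between two treatments with equally precise estimates. Here $\overline R=1$ and $\sigma=(2\pi)^{-1/2}$.

\begin{theorem}\label{lower}
Fix any weights and any $n$, and let $\delta^1$ be the rule that always adopts.

$($i$)$ There are a set $M$ as in $(\ref{class})$ with four points and a choice of best responses such that
\[
\max_{\mu\in M}R(\delta^n,\mu)-V\ge\omega_n/11 .
\]

$($ii$)$ For every $m\in\{1,\dots,n\}$ there is a set $M$ as in $(\ref{class})$ with $4m$ points such that, for every choice of best responses,
\[
\max_{\mu\in M}R(\delta^n,\mu)-V\ge\frac1{13}\sum_{k=1}^mp_{kn}.
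\]
\end{theorem}

\textbf{Comments.} 1. Consider the worst case over all four-point problems in (\ref{class}), initial rules, and choices of best responses. By Theorems \ref{normal} and \ref{lower}(i), for every sequence of weights,
\[
\omega_n/11\ \le\ \text{worst-case error in iteration }n\ \le\ 588\,\omega_n\ln(2/\omega_n).
\]
Since $\omega_n\ge1/n$, Robinson's weights are optimal up to the logarithm. For those weights part (ii) gives the lower bound $m/(13n)$ with $K\le4m$, so the linear dependence on $K$ is sharp as well, up to the same logarithm.

2. Suppose $1/\alpha_{k+1}-1/\alpha_k\le1$ for $k\ge2$, which holds for all weights considered by GH. Then $p_{2n}\le\dots\le p_{nn}$ and $p_{1n}\le p_{2n}/\alpha_2$, so $\alpha_n\le\omega_n\le\alpha_n/\alpha_2$ for $n\ge2$. Up to the logarithm, the worst-case rate is the updating weight itself. For $\alpha_n=(c+n)^{-\eta}$ with $\eta\le1$ it is $n^{-\eta}$.

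3. These are worst-case statements, and the hard problem may depend on $n$. They do not conflict with the finding of GH that $(5+n)^{-.7}$ beats $1/n$ in their examples. A plausible reason for that finding is that Robinson's weights are slow to forget poor early responses. The weights $\alpha_n=c/(n+c-1)$ with $c>1$ keep the optimal order of $\omega_n$ and discount each early response at the rate $n^{-c}$.

\section{Treatment assignment with binary outcomes\label{sec binary}}

We turn to the finite-sample model of GH. Now $A$ is the set of probability distributions over $T$ treatments and $M\subset[0,1]^T$. For $i=1,\dots,d$ the policymaker observes independent success counts $x_i\sim\text{Binomial}(N_i,\mu_i)$. Either $d=T$ (fixed assignment), or $d=T-1$ and $\mu_T\in(0,1)$ is the same at all points of $M$ (testing innovations).

\begin{theorem}\label{binary}
Let $d\ge2$, $N\ge3$, and $N\le N_i\le\kappa N$ for $i=1,\dots,d$. There is a constant $C$, depending only on $d$ and $\kappa$, such that for any compact $M$, any weights, any initial rule, any choice of best responses, and all $n\ge1$,
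\[
\max_{\mu\in M}R(\delta^n,\mu)-V\le G_n\le C\left(\omega_nN^{(d-2)/2}(\ln N)^{5/2}+\frac{\ln N}{N}\right).
\]
\end{theorem}

\textbf{Comments.} 1. All computations in GH have $d=2$. In that case Robinson's weights reach any accuracy $\epsilon\ge2C\ln N/N$ within $\lceil2C(\ln N)^{5/2}/\epsilon\rceil$ iterations. The number of iterations is nearly free of $N$, although the number of nonrandomized rules is exponential in $N^2$. We have not tried to make $C$ small.

2. Suppose $V$ is of order $N^{-1/2}$, as it is with unrestricted means, and let $\alpha_n=1/n$. Then the ratio of the maximal regret of $\delta^n$ to $V$ tends to one as $N\to\infty$, provided $n$ grows faster than $N^{(d-1)/2}(\ln N)^{5/2}$.

3. By Proposition 2(ii) of GH, coarsening turns an $\epsilon$-minimax regret rule for binary outcomes into an $\epsilon$-minimax regret rule for outcomes in $[0,1]$ with the same $M$. The bound on the error therefore holds for bounded outcomes as well.\medskip

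The second term in Theorem \ref{binary} does not vanish as $n$ grows. It accounts for samples that lie next to the decision boundary. At such samples the players can be locked in an ordinary matrix game. The next result embeds matching pennies in this way and uses a trajectory like the one in the two-action example of Daskalakis and Pan (2014).

\begin{proposition}\label{lattice}
Let $T=2$, $N_1=N_2=N\ge2$, $M=\{(1/N,0),(0,1/N)\}$, and $\alpha_n=1/n$. For some initial rule and choice of best responses, $G_n\ge1/(12N\sqrt n)$ for all $n$.
\end{proposition}

\textbf{Comment.} The analogue of Theorem \ref{normal} is thus false for binary outcomes, even with a constant that depends on $N$. We do not claim that $\ln N/N$ is the smallest possible second term.

\section{Conclusion\label{conclusion}}

With normal data, the worst-case error of fictitious play in treatment choice is the largest weight on a single iteration, up to a logarithm. Weights of order $1/n$ are then essentially the best possible and give the rate $\ln n/n$. With binary outcomes a bound of the same form holds down to a level set by the discreteness of the sample.

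We leave open whether the logarithm in Theorem \ref{normal} is needed, and what the rate is for binary outcomes below the level $\ln N/N$. Our results count iterations and do not reduce the cost of finding nature's best response. They also use that payoffs are determined by the distribution of the sample, so they do not cover partially identified problems.

\section{Appendix}

We write $\omega$ for $\omega_n$. In the normal model we take $\Sigma=I_d$. This is without loss, because replacing $(w,\mu,a)$ by $(\Sigma^{-1/2}w,\Sigma^{-1/2}\mu,\Sigma^{1/2}a)$ changes none of $R$, $\overline R$, $\sigma$, and $K$. Let $Z\sim N(0,I_d)$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function.\medskip

\textbf{Proof of Lemma \ref{reduction}.} We have $\pi_k=\nu^k\prod_{j=k+1}^n(1-\alpha_j)$, which gives the first claim. For $k\ge2$, linearity of $R$ and the optimality of $\mu^{k-1}$ against $\delta^{k-1}$ give
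\begin{align*}
R(\delta^k,\mu^k)&\le(1-\alpha_k)R(\delta^{k-1},\mu^{k-1})+\alpha_kR(\delta_{BR}^{k-1},\mu^k),\\
R(\delta_{BR}^{k-1},\nu^k)&=(1-\alpha_k)R^{k-1}+\alpha_kR(\delta_{BR}^{k-1},\mu^k).
\end{align*}
Subtracting yields $G_k\le(1-\alpha_k)G_{k-1}+B(\delta_{BR}^{k-1},\nu^k)$. Multiply by $\prod_{j=k+1}^n(1-\alpha_j)$ and sum over $k$ to get $G_n\le p_{1n}G_1+\sum_{k=2}^nb_k$. Finally, $G_1\le\overline R$. $\square$\medskip

\textbf{Proof of Lemma \ref{stability}.} Let $h(y)=\max_{a\in A}a'y$, so that $\sigma=Eh(Z)$. Let $f_\mu(z)=\exp(\mu'z-\|\mu\|^2/2)$, $f_j=f_{\mu^j}$, and $F_s=\sum_jq_jf_j+sf_\mu$. The payoff of a rule $\tilde\delta$, integrated against $\pi+sI(\mu)$, equals $E\,\tilde\delta(Z)'\nabla F_s(Z)$. Its maximum over rules is $W(s)=Eh(\nabla F_s(Z))$. Since $\delta$ attains $W(0)$,
\begin{equation}
B(\delta,\pi+sI(\mu))=W(s)-W(0)-sE[f_\mu(Z)\,\delta(Z)'\mu]. \label{bregman}
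\end{equation}

\emph{Step 1: a bound on the second derivative.} For $\varepsilon>0$ let $h_\varepsilon(y)=Eh(y+\varepsilon Z)$. This function is smooth and convex, its gradient lies in $A$, its Hessian is bounded, and $|h_\varepsilon-h|\le\varepsilon\sigma$. Define
\[
W_\varepsilon(s)=Eh_\varepsilon(\nabla F_s(Z)),\qquad\gamma(z)=\nabla h_\varepsilon(\nabla F_s(z)),\qquad H(z)=\nabla^2h_\varepsilon(\nabla F_s(z)).
\]
All integrands below grow at most exponentially, which justifies differentiation under the expectation and integration by parts. We have $W_\varepsilon''(s)=E[f_\mu(Z)^2\,\mu'H(Z)\mu]$. Because $H$ is positive semidefinite, for $s\ge0$
\[
\operatorname{div}\gamma=\operatorname{tr}(H\,\nabla^2F_s)\ge\sum_jq_jf_j\,(\mu^j)'H\mu^j .
\]
By $\mu=\sum_jc_j\mu^j$ and the Cauchy--Schwarz inequality,
\[
\mu'H\mu\le\Big(\sum_j|c_j|\sqrt{(\mu^j)'H\mu^j}\Big)^2\le\Big(\sum_j\frac{c_j^2}{q_jf_j}\Big)\operatorname{div}\gamma .
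\]
Completing the square gives $f_\mu^2/f_j=e^{\|\mu-\mu^j\|^2}f_{2\mu-\mu^j}$. For any $y\in\mathbb R^d$, Stein's identity and $\gamma(z)\in A$ give
\[
E[f_y(Z)\operatorname{div}\gamma(Z)]=E\operatorname{div}\gamma(y+Z)=E\,Z'\gamma(y+Z)\le Eh(Z)=\sigma .
\]
Hence $W_\varepsilon''(s)\le D:=e^{\rho^2}\sigma\sum_jc_j^2/q_j$ for all $s\ge0$, and
\begin{equation}
W_\varepsilon(s)-W_\varepsilon(0)-sW_\varepsilon'(0)\le Ds^2/2. \label{smooth bound}
\end{equation}

\emph{Step 2: removing the smoothing.} Clearly $W_\varepsilon\to W$ as $\varepsilon\to0$. By (\ref{bregman}) and (\ref{smooth bound}) it remains to show that
\begin{equation}
W_\varepsilon'(0)=E[f_\mu(Z)\,\nabla h_\varepsilon(\nabla F_0(Z))'\mu]\to E[f_\mu(Z)\,\delta(Z)'\mu]. \label{derivative}
\end{equation}
Let $\mathcal L$ be the span of $\mu^1,\dots,\mu^m$. It contains $\mu$, and we may assume $\mathcal L\ne\{0\}$. The restriction of $h$ to $\mathcal L$ is convex, hence differentiable outside a null subset of $\mathcal L$. The map $\nabla F_0:\mathbb R^d\to\mathcal L$ has derivative $\sum_jq_jf_j\mu^j(\mu^j)'$, whose range is $\mathcal L$ at every point. Preimages of null sets under this map are therefore null. It follows that, for almost every $z$, all subgradients of $h$ at $\nabla F_0(z)$ have the same projection on $\mathcal L$, and so the same inner product with $\mu$.

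These subgradients are the maximizers of $a'\nabla F_0(z)$ over $A$, and $\delta(z)$ is one of them for almost every $z$. Every limit point of $\nabla h_\varepsilon(\nabla F_0(z))$ is also one, because $h_\varepsilon\to h$ uniformly. Dominated convergence gives (\ref{derivative}). $\square$\medskip

\textbf{Proof of Theorem \ref{normal}.} Let $\Lambda=\sigma+\overline R$. By definition,
\begin{equation}
b_k=\max_\delta\big\{[R(\delta_{BR}^{k-1},\pi_{k-1})-R(\delta,\pi_{k-1})]+q_k[R(\delta_{BR}^{k-1},\mu^k)-R(\delta,\mu^k)]\big\}. \label{bk}
\end{equation}
The first bracket is nonpositive, so $b_k\le q_k\overline R$.

We also need a Lipschitz bound. For $a,\tilde a\in A$ we have $\sigma\ge E\max\{a'Z,\tilde a'Z\}=\|a-\tilde a\|/\sqrt{2\pi}$. The $L^1$ distance between the densities of $N(\mu,I_d)$ and $N(\tilde\mu,I_d)$ is at most $\|\mu-\tilde\mu\|$. Thus, for any two rules, any $\mu\in M$, and any $\tilde\mu\in\mathbb R^d$,
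\begin{equation}
|E_\mu(\delta-\tilde\delta)'\mu-E_{\tilde\mu}(\delta-\tilde\delta)'\tilde\mu|\le(\overline R+\sqrt{2\pi}\,\sigma)\|\mu-\tilde\mu\|. \label{lipschitz}
\end{equation}

Partition $M$ into $K$ cells of diameter at most one. Fix a cell and a point $\mu^\circ$ in it. For each $k$ with $\mu^k$ in the cell let $z_k=(1,\mu^k-\mu^\circ)\in\mathbb R^{d+1}$, so that $\|z_k\|^2\le2$. Let $J$ be the set of $j<k$ with $\mu^j$ in the cell, and define
\begin{gather*}
Q_k=\omega^2I_{d+1}+\sum_{j\in J}q_jz_jz_j',\qquad\lambda_k=z_k'Q_k^{-1}z_k,\\
c_j=q_jz_j'Q_k^{-1}z_k\quad(j\in J),\qquad r=\omega^2Q_k^{-1}z_k .
\end{gather*}
Then
\begin{equation}
z_k=\sum_{j\in J}c_jz_j+r\qquad\text{and}\qquad\sum_{j\in J}\frac{c_j^2}{q_j}+\frac{\|r\|^2}{\omega^2}=\lambda_k. \label{ridge}
\end{equation}
We claim that for $k\ge2$
\begin{equation}
b_k\le\Lambda(9q_k^2\lambda_k+5q_k\|r\|). \label{one step}
\end{equation}
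If $\|r\|>1/4$, this follows from $b_k\le q_k\overline R$. Otherwise write $r=(r_0,r_1)$ with $r_0\in\mathbb R$ and let $\tilde\mu=\sum_{j\in J}c_j\mu^j/(1-r_0)$. By (\ref{ridge}), $\sum_{j\in J}c_j=1-r_0$ and
\[
\|\tilde\mu-\mu^k\|=\frac{\|r_0(\mu^k-\mu^\circ)-r_1\|}{1-r_0}\le\frac{4\sqrt2}{3}\|r\|\le\frac12 .
\]
Lemma \ref{stability} applies to $\tilde\mu$ with $\rho=3/2$ and gives
\[
B(\delta_{BR}^{k-1},\pi_{k-1}+q_kI(\tilde\mu))\le\tfrac12e^{9/4}\cdot\tfrac{16}{9}\,\sigma q_k^2\lambda_k\le9\Lambda q_k^2\lambda_k .
\]
By (\ref{lipschitz}), replacing $\mu^k$ with $\tilde\mu$ changes the maximum in (\ref{bk}) by at most $5\Lambda q_k\|r\|$. This proves (\ref{one step}).

Now use $q_k\le\omega$ and $\|r\|\le\omega\sqrt{\lambda_k}\le\omega(1+\lambda_k)/2$ in (\ref{one step}), and recall that also $b_k\le\Lambda\omega$. We obtain
\[
b_k\le\Lambda\omega\big(12\min\{1,q_k\lambda_k\}+2.5q_k\big)\le\Lambda\omega\big(12\log_2(1+q_k\lambda_k)+2.5q_k\big).
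\]
Since $1+q_k\lambda_k=\det(Q_k+q_kz_kz_k')/\det Q_k$, the logarithms telescope within a cell. The first matrix is $\omega^2I_{d+1}$ and the last has trace at most $(d+1)\omega^2+2$. By the inequality of arithmetic and geometric means, the logarithms in one cell add up to at most $(d+1)\log_2(1+\omega^{-2})$. Summing over cells and using Lemma \ref{reduction},
\[
G_n\le\Lambda\omega\big(3.5+12K(d+1)\log_2(2/\omega^2)\big)\le24K(d+1)\Lambda\,\omega\log_2(2/\omega).
\]
The result follows because $24/\ln2<35$. $\square$\medskip

\textbf{Proof of Theorem \ref{lower}. (i)} Let $M=\{-1,1\}\times\{0,y\}$ with $y>0$, and let $\overline\nu$ be uniform on $(-1,y)$ and $(1,y)$. The rule that adopts iff $w_1>0$ is a Bayes rule against $\overline\nu$ and has regret $\Phi(-1)$ at every point of $M$. Hence $V=\Phi(-1)$, and $R(\delta,\overline\nu)\ge V$ for every rule $\delta$.

Pick $k$ with $p_{kn}=\omega$. It suffices to arrange that the rule carrying the weight $p_{kn}$ in $\delta^n$ has regret at least $1/4$ against $\overline\nu$, since then
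\[
R(\delta^n,\overline\nu)-V\ge\omega\,(1/4-\Phi(-1))\ge\omega/11 .
\]
If $k=1$, that rule is $\delta^1$ and its regret is $1/2$. Let $k\ge2$ and $y^2=4-2\ln\alpha_{k-1}$. As long as nature has used only points with second coordinate $0$, the Bayes rules can be taken to depend on $w_1$ alone. Nature is then indifferent about the second coordinate. Let it choose $0$ in the first $k-2$ iterations and $y$ in iteration $k-1$.

Suppose $\mu^{k-1}=(1,y)$, the case $(-1,y)$ being symmetric. The prior $\nu^{k-1}$ has mass $\alpha_{k-1}$ at $(1,y)$, mass at most one at $(-1,0)$, and no mass at $(-1,y)$. So $\delta_{BR}^{k-1}$ adopts whenever
\[
\ln\alpha_{k-1}+2w_1+yw_2-y^2/2>0 .
\]
Under $\mu=(-1,y)$ the left side is normal with mean zero. The rule therefore errs there with probability at least $1/2$, and $R(\delta_{BR}^{k-1},\overline\nu)\ge1/4$.

\textbf{(ii)} Let $M=\{((-1)^i,iy):i=1,\dots,4m\}$ with $y>0$, and let $\overline\nu$ be uniform on $M$. For $2\le k\le m$ the prior $\nu^{k-1}$ has fewer than $m$ support points. For fixed $w_1$, the posterior mean of $\mu_1$ has the sign of a nontrivial linear combination of fewer than $m$ distinct exponential functions of $w_2$. It thus has fewer than $m$ real zeros in $w_2$.

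For every $z\in\mathbb R$, at least $m$ of the $2m$ disjoint intervals $[z+(2l-1)y,\,z+2ly]$, $l=1,\dots,2m$, contain no zero. For almost every $(w_1,z)$ the rule $\delta_{BR}^{k-1}$ takes the same action at both ends of such an interval. That action is wrong for one of the states $i=2l-1$ and $i=2l$. Writing $w_2=z+iy$ in state $i$ and integrating over $(w_1,z)$, we get
\[
R(\delta_{BR}^{k-1},\overline\nu)\ge\frac{m}{4m}\int\min\{\phi(w_1-1),\phi(w_1+1)\}\,dw_1=\frac{\Phi(-1)}2 .
\]
Also $R(\delta^1,\overline\nu)=1/2$. Hence $R(\delta^n,\overline\nu)\ge\frac12\Phi(-1)\sum_{k\le m}p_{kn}$. The rule that acts as if the state were the one with $iy$ closest to $w_2$ shows that $V\le2\Phi(-y/2)$. Since $\Phi(-1)/2>1/13$, the claim holds for large $y$. $\square$\medskip

\textbf{Proof of Theorem \ref{binary}.} Let $L=\ln N$. The constants $C$ and those implicit in $O(\cdot)$ depend only on $d$ and $\kappa$. Let $f_\mu$ now denote the probability mass function of $x=(x_1,\dots,x_d)$, and write $f_k$ and $P_k$ when $\mu=\mu^k$.\smallskip

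\emph{Step 1: reduction to a pair of treatments.} For an ordered pair $(s,t)$ of distinct treatments define
\[
\Delta_k=\mu_s^k-\mu_t^k,\qquad g_k=\sum_{j\le k}q_j\Delta_jf_j,\qquad S_k=\{x:g_{k-1}(x)\le0<g_k(x)\},
\]
and $\beta_k=q_k\Delta_kP_k(S_k)$. Note that $S_k$ is empty unless $\Delta_k>0$. If $\delta_{BR}^{k-1}(x)$ gives positive probability to $t$, then $g_{k-1}(x)\le0$. Under $\pi_k$, the gain from replacing $t$ by $s$ at $x$ is $g_k(x)$. It is then positive only if $x\in S_k$, in which case it is at most $q_k\Delta_kf_k(x)$. Hence $b_k$ is at most the sum of $\beta_k$ over all pairs. By Lemma \ref{reduction} and $\overline R\le1$, it suffices to show for a fixed pair that
\begin{equation}
\sum_k\beta_k\le C\big(\omega N^{(d-2)/2}L^{5/2}+L/N\big). \label{goal}
\end{equation}

Let $\vartheta(p)=\arcsin\sqrt p$ and $v(p)=p(1-p)$, and put
\[
\rho_k=\vartheta(\mu_s^k)-\vartheta(\mu_t^k),\qquad v_k=\min\{v(\mu_s^k),v(\mu_t^k)\},\qquad\rho_*=\sqrt{32(d+5)L/N}.
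\]
We have $\Delta_k=\sin\rho_k\,\sin(\vartheta(\mu_s^k)+\vartheta(\mu_t^k))$ and $\sin2\vartheta(p)=2\sqrt{v(p)}$. For $\Delta_k>0$ this gives
\begin{equation}
\sin^2\rho_k\le\Delta_k\le\rho_k\min\{1,\,2\sqrt{v_k}+\rho_k\}. \label{delta}
\end{equation}
Call $k$ \emph{far} if $\rho_k>\rho_*$, and \emph{near} if $\rho_k\le\rho_*$ and $\Delta_k>1/N$. The remaining indices contribute at most $1/N$ to (\ref{goal}).\smallskip

\emph{Step 2: cells.} For $\varepsilon\in(0,1]$ partition $[0,1]$ as follows. There are two end intervals, $[0,N^{-2})$ and $(1-N^{-2},1]$. The rest is cut at all points $2^{-l}$ and $1-2^{-l}$, $l\ge1$, and wherever $\vartheta$ is a multiple of $\varepsilon$. A range of $\vartheta$ of length $y$ meets $O(y/\varepsilon+L)$ intervals. An \emph{$\varepsilon$-cell} is a product of $d$ such intervals, one for each sampled coordinate.

Let $r\ge\max\{\varepsilon,1/N\}$. The number of cells that contain some $\mu^k$ with $0<\rho_k\le2r$ is
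\begin{equation}
O\big((r/\varepsilon+L)(1/\varepsilon+L)^{d-1}\big). \label{count}
\end{equation}
Indeed, one of $s$ and $t$ is sampled. Once the intervals of the other $d-1$ sampled coordinates are fixed, the value of $\vartheta$ at this coordinate is confined to a range of length $O(r)$.

Given a cell, let $\mathcal E$ be the event that $x_i=0$ for each $i$ whose interval is the lower end interval and $x_i=N_i$ for each $i$ whose interval is the upper one. For $\mu^j,\mu^k$ in the cell we have $P_k(\mathcal E^c)\le C/N$ and $f_j>0$ on $\mathcal E$. Moreover, there is a mean vector $\tilde\mu$ such that
\begin{equation}
1_{\mathcal E}\,f_k^2/f_j\le Ce^{8d\kappa N\varepsilon^2}f_{\tilde\mu}\quad\text{and}\quad1+Nv(\mu^k_i)\le C(1+Nv(\tilde\mu_i))\ \text{ for }i\le d. \label{ratio}
\end{equation}
To see this, consider one coordinate $i$ and let $p=\mu_i^k$ and $p'=\mu_i^j$. In an end interval, take $\tilde\mu_i$ to be the endpoint $0$ or $1$. On $\mathcal E$ the $i$-th factor of $f_k^2/f_j$ is at most $(1-N^{-2})^{-\kappa N}\le C$, and $Nv(p)\le1$. On any other interval $v$ varies by a factor of at most two, and $dp/d\vartheta=2\sqrt{v(p)}$. Hence $\xi:=(p-p')^2/v(p')\le8\varepsilon^2$. The $i$-th factor of $f_k^2/f_j$ equals $(1+\xi)^{N_i}$ times the binomial mass function with success probability $\tilde\mu_i=p^2/(p'(1+\xi))$. Finally, $v(\tilde\mu_i)=v(p)^2/(v(p')(1+\xi)^2)\ge v(p)/162$. This proves (\ref{ratio}).\smallskip

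\emph{Step 3: far indices.} Assign to a far index $k$ the scale $r\in\{\rho_*,2\rho_*,4\rho_*,\dots\}$ with $r<\rho_k\le2r$. There are $O(L)$ scales. Group the indices of scale $r$ by their $\varepsilon$-cell, with $\varepsilon=r/(16\sqrt{d\kappa})$. By (\ref{count}) there are $O(L(1/r+L)^{d-1})$ groups of scale $r$, and $O(N^d)$ groups in all.

Fix a far $k$. Let $J$ be the set of earlier indices in its group and let $U=\sum_{j\in J}q_j$. Suppose first that $U\ge N^{-d-2}$, and let $\overline f=\sum_{j\in J}q_jf_j/U$. By (\ref{delta}), $\Delta_j\ge1/N$ for $j\in J$. Since $g_{k-1}\le0$ on $S_k$,
\begin{equation}
\overline f\le\frac NU\sum_{j<k:\,\Delta_j<0}q_jf_j\quad\text{on }S_k. \label{dominated}
\end{equation}
Let $\hat\mu_i=x_i/N_i$ for $i\le d$, and $\hat\mu_T=\mu_T$ for a status quo. The Kullback--Leibler divergence between Bernoulli distributions with means $p$ and $p'$ is at least $-2\ln\cos(\vartheta(p)-\vartheta(p'))\ge(\vartheta(p)-\vartheta(p'))^2$. By Chernoff's bound, $\vartheta(\hat\mu_i)$ deviates from $\vartheta(\mu_i)$ by $r/4$ or more in a given direction with probability at most $e^{-Nr^2/16}$.

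Let $\zeta=2e^{-Nr^2/16}$. The event $\{\vartheta(\hat\mu_s)-\vartheta(\hat\mu_t)\le r/2\}$ thus has probability at most $\zeta$ under $\overline f$. Its complement has probability at most $\zeta$ under each $f_j$ with $\Delta_j<0$. With (\ref{dominated}) we get $\sum_{x\in S_k}\overline f(x)\le\zeta+N\zeta/U\le2N\zeta/U$. By the Cauchy--Schwarz inequality, convexity of $y\mapsto1/y$, and (\ref{ratio}),
\[
P_k(S_k\cap\mathcal E)^2\le\Big(\sum_{S_k}\overline f\Big)\Big(\sum_{\mathcal E}\frac{f_k^2}{\overline f}\Big)\le CN^{d+3}e^{-Nr^2/16}e^{Nr^2/32}\le CN^{-2},
\]
where the last step uses $r\ge\rho_*$. So $\beta_k\le Cq_k/N$ for these indices.

The indices of a group with $U<N^{-d-2}$ have total weight at most $N^{-d-2}+\omega$, and $\Delta_k\le2r$ for each of them. Therefore
\begin{equation}
\sum_{k\text{ far}}\beta_k\le\frac CN+C\omega\sum_rrL(1/r+L)^{d-1}\le\frac CN+C\omega N^{(d-2)/2}L^2. \label{far}
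\end{equation}
The last step uses $d\ge2$, $r\ge N^{-1/2}$, $\sum_rr=O(1)$, and $L^{d-2}=O(N^{(d-2)/2})$.\smallskip

\emph{Step 4: monotonicity along lines.} Let $\mathbf e=\mathbf e_s-\mathbf e_t\in\mathbb Z^d$, where $\mathbf e_i$ is the $i$-th unit vector and $\mathbf e_T=0$ for a status quo. Partition the sample space into lines in the direction $\mathbf e$. If $s$ and $t$ are both sampled, let $c(x)=\prod_i\binom{N_i}{x_i}$. If one of them is the status quo and the other is $i_0$, multiply this by $(\mu_T/(1-\mu_T))^{x_{i_0}}$. In either case $\psi_j=f_j/c$ satisfies
\[
\mu_t^j(1-\mu_s^j)\,\psi_j(x+\mathbf e)=\mu_s^j(1-\mu_t^j)\,\psi_j(x)
\]
whenever $x$ and $x+\mathbf e$ are in the sample space. Put $\chi_j=\mu_s^j(1-\mu_t^j)$. The coefficient on the left is $\chi_j-\Delta_j$. Hence $\Delta_j\psi_j$ is nondecreasing along each line for every $j$. If $\Delta_j>0$, then $\chi_j\ge\Delta_j$ and
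\begin{equation}
q_j\Delta_j[\psi_j(x+\mathbf e)-\psi_j(x)]=u_j\psi_j(x+\mathbf e),\qquad\text{where }u_j=q_j\Delta_j^2/\chi_j. \label{increment}
\end{equation}

For a nonnegative function $f$ let $\Gamma(f)$ be the sum, over all lines, of the maximum of $f$ on the line. The functional $\Gamma$ is monotone and sublinear. Extending $f_\mu$ by zero, we have $\Gamma(f_\mu)\le\sum_x(f_\mu(x)-f_\mu(x+\mathbf e))^+$, which is the total variation distance between the law of $x$ and its shift by $\mathbf e$. By independence, this is at most the sum of the corresponding distances for the coordinates that move. By unimodality each of those equals the largest probability of a binomial distribution, which is at most $C(1+Nv(\mu_i))^{-1/2}$. Thus
\begin{equation}
\Gamma(f_\mu)\le C\sum_{i\in\{s,t\},\,i\le d}(1+Nv(\mu_i))^{-1/2}. \label{gamma}
\end{equation}

\emph{Step 5: near indices.} Group the near indices by their $\varepsilon$-cell, with $\varepsilon=N^{-1/2}$. By (\ref{count}) there are $O(LN^{(d-1)/2})$ groups. Fix a near $k$, let $J$ be the set of earlier indices in its group, and now let $U=\sum_{j\in J}u_j$. Suppose $U>0$ and let $\overline f=\sum_{j\in J}u_jf_j/U$.

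By Step 4, $g_{k-1}/c$ and $g_k/c$ are nondecreasing along lines. If $S_k$ meets a line, it therefore does so in consecutive points $x^0,\dots,x^m$. From $g_k(x^0)>0\ge g_{k-1}(x^m)$ and (\ref{increment}),
\[
q_k\Delta_k\psi_k(x^0)>\frac{g_{k-1}(x^m)}{c(x^m)}-\frac{g_{k-1}(x^0)}{c(x^0)}\ge\sum_{l=1}^m\sum_{j\in J}u_j\psi_j(x^l).
\]
Because $\psi_k(x^l)\ge\psi_k(x^0)>0$, this implies $\sum_{l=1}^m\overline f(x^l)/f_k(x^l)\le q_k\Delta_k/U$. Hence
\[
\sum_{l\ge1:\,x^l\in\mathcal E}f_k(x^l)\le\frac{q_k\Delta_k}{U}\max_{\text{line}}\frac{1_{\mathcal E}f_k^2}{\overline f}.
\]
Add the point $x^0$ and sum over lines. By convexity of $y\mapsto1/y$, (\ref{ratio}), and (\ref{gamma}),
\begin{align*}
P_k(S_k)&\le P_k(\mathcal E^c)+\Gamma(f_k)+\frac{q_k\Delta_k}{U}\,\Gamma\big(1_{\mathcal E}f_k^2/\overline f\big)\\
&\le\frac CN+\frac{C}{\sqrt{1+Nv_k}}\Big(1+\frac{q_k\Delta_k}{U}\Big).
\end{align*}
By (\ref{delta}), $\Delta_k/\sqrt{1+Nv_k}\le2\rho_*N^{-1/2}+\rho_*^2\le CL/N$. Also
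\[
\chi_k=v(\mu_s^k)+\mu_s^k\Delta_k=v(\mu_t^k)+(1-\mu_t^k)\Delta_k,
\]
so $\chi_k\le v_k+\Delta_k$ and $\chi_k/\sqrt{1+Nv_k}\le N^{-1/2}+\rho_*\le2\rho_*$. Since $q_k^2\Delta_k^2=q_k\chi_ku_k$, we conclude that
\begin{equation}
\beta_k\le Cq_kL/N+C\omega\rho_*\,u_k/U. \label{near step}
\end{equation}

It remains to sum over a group. We have $N^{-2}q_k\le u_k\le q_k$, and index $k$ raises the running total of the group from $U$ to $U+u_k\le1$. There are three cases.

(a) The indices with $U+u_k\le N^{-d-4}$ have $\sum q_k\le N^{-d-2}$, and they contribute at most that amount.

(b) Among the other indices, those with $u_k>U$ more than double the running total. There are $O(L)$ of them, and each has $\beta_k\le q_k\Delta_k\le\omega\rho_*$.

(c) The remaining indices have $U\ge N^{-d-4}/2$ and $u_k/U\le\log_2((U+u_k)/U)$. Their terms $u_k/U$ add up to $O(L)$, and (\ref{near step}) applies.

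Summing over groups gives
\[
\sum_{k\text{ near}}\beta_k\le CL/N+C\omega\rho_*L\cdot LN^{(d-1)/2}\le C\big(L/N+\omega N^{(d-2)/2}L^{5/2}\big).
\]
Together with (\ref{far}) this proves (\ref{goal}). $\square$\medskip

\textbf{Proof of Proposition \ref{lattice}.} A success reveals the better treatment. Let all rules pick that treatment in this case, so that they differ only in their guess when no success is observed. A wrong guess has regret $\tau=N^{-1}(1-1/N)^N\ge1/(4N)$. Let $X_n$ be the number of guesses of treatment 1 minus the number of guesses of treatment 2 among the $n$ rules averaged in $\delta^n$. Let $Y_n$ be the number of $k\le n$ for which treatment 1 is better under $\mu^k$, minus the number for which treatment 2 is better. Then
\[
G_n=\frac{\tau(|X_n|+|Y_n|)}{2n},\qquad Y_n=Y_{n-1}-\operatorname{sgn}X_n,\qquad X_{n+1}=X_n+\operatorname{sgn}Y_n,
\]
where $\operatorname{sgn}0$ may be chosen as $1$ or $-1$.

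Let $\delta^1$ guess treatment 1, and let an indifferent player repeat her previous action. Then $(X_1,Y_1)=(1,-1)$ and $(X_2,Y_2)=(0,-2)$. From $(0,-2j)$ the pair moves in $2j$ steps to $(-2j,0)$, in one step to $(-2j-1,1)$, and in $2j+1$ further steps to $(0,2j+2)$. The same holds with signs reversed. So $|X_n|+|Y_n|$ never decreases and equals $2j$ at $n=2j^2$. As $2(j+1)^2\le8j^2$, it follows that $|X_n|+|Y_n|\ge\sqrt{n/2}$ for all $n$. Hence $G_n\ge1/(8\sqrt2\,N\sqrt n)\ge1/(12N\sqrt n)$. $\square$\bigskip

{\Large References}

\begin{description}
\item Abernethy, J., K.A. Lai, K.Y. Levy, and J.-K. Wang (2018), ``Faster Rates for Convex-Concave Games,'' arXiv:1805.06792.

\item Abernethy, J., K.A. Lai, and A. Wibisono (2021), ``Fast Convergence of Fictitious Play for Diagonal Payoff Matrices,'' arXiv:1911.08418.

\item Abernethy, J., J. Lazarsfeld, and A. Wibisono (2026), ``Arbitrarily Slow Polynomial Convergence of Fictitious Play,'' arXiv:2610.08768.

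\item Abernethy, J., C. Lee, A. Sinha, and A. Tewari (2014), ``Online Linear Optimization via Smoothing,'' arXiv:1405.6076.

\item Aradillas Fern\'{a}ndez, A., J. Blanchet, J.L. Montiel Olea, C. Qiu, J. Stoye, and L. Tan (2025), ``Epsilon-Minimax and Epsilon-Maximin Solutions of Statistical Decision Problems,'' arXiv:2509.08107.

\item Daskalakis, C. and Q. Pan (2014), ``A Counter-Example to Karlin's Strong Conjecture for Fictitious Play,'' arXiv:1412.4840.

\item Gidel, G., T. Jebara, and S. Lacoste-Julien (2017), ``Frank-Wolfe Algorithms for Saddle Point Problems,'' arXiv:1610.07797.

\item Gilliland, D.C. (1969), ``Approximation to Bayes Risk in Sequences of Non-finite Games,'' \emph{Annals of Mathematical Statistics}, 40, 467--474.

\item Guggenberger, P. and J. Huang (2025), ``On the numerical approximation of minimax regret rules via fictitious play,'' arXiv:2503.10932.

\item Hannan, J. (1957), ``Approximation to Bayes Risk in Repeated Play,'' in \emph{Contributions to the Theory of Games III}, Princeton University Press, 97--139.

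\item Hazan, E., A. Agarwal, and S. Kale (2007), ``Logarithmic Regret Algorithms for Online Convex Optimization,'' \emph{Machine Learning}, 69, 169--192.

\item Hirano, K. and J. Porter (2009), ``Asymptotics for Statistical Treatment Rules,'' \emph{Econometrica}, 77, 1683--1701.

\item Huang, R., T. Lattimore, A. Gy\"{o}rgy, and C. Szepesv\'{a}ri (2017), ``Following the Leader and Fast Rates in Linear Prediction: Curved Constraint Sets and Other Regularities,'' arXiv:1702.03040.

\item Kalai, A. and S. Vempala (2005), ``Efficient Algorithms for Online Decision Problems,'' \emph{Journal of Computer and System Sciences}, 71, 291--307.

\item Manski, C. (2004), ``Statistical Treatment Rules for Heterogeneous Populations,'' \emph{Econometrica}, 72, 1221--1246.

\item Nemirovski, A. (2004), ``Prox-Method with Rate of Convergence $O(1/t)$ for Variational Inequalities with Lipschitz Continuous Monotone Operators and Smooth Convex-Concave Saddle Point Problems,'' \emph{SIAM Journal on Optimization}, 15, 229--251.

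\item Robinson, J. (1951), ``An Iterative Method of Solving a Game,'' \emph{Annals of Mathematics}, 54, 296--301.

\item Shapiro, H.N. (1958), ``Note on a Computation Method in the Theory of Games,'' \emph{Communications on Pure and Applied Mathematics}, 11, 587--593.

\item Stoye, J. (2009), ``Minimax Regret Treatment Choice with Finite Samples,'' \emph{Journal of Econometrics}, 151, 70--81.

\item Wang, Y. (2025), ``Tie-breaking Agnostic Lower Bound for Fictitious Play,'' arXiv preprint.
\end{description}

\end{document}
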